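\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\risk}{risk}
\DeclareMathOperator{\polylog}{polylog}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title[Adversarial Lower Bounds Are as Hard as Linear Programming]{Adversarial Training Lower Bounds Are as Hard as Linear Programming: Three Classes in the Plane, One Truncation on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

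\begin{document}

\begin{abstract}
The optimal adversarial risk of a finite data set is the value of a linear program with a great deal of geometric structure. Garc\'ia Trillos, Jacobs, Kim and Werenski bound it from below by truncating the order of the interactions between classes. We show that, at high accuracy, neither the geometry nor the truncation makes this program easier than a general one. Every bounded linear program of size $s$ is encoded by $O(s\log s)$ samples from \emph{three classes in the plane}, for any norm. On the \emph{real line}, the untruncated problem is solved by sorting and one pass over the data. Yet discarding only the interactions of the highest order produces a problem that encodes every such program with $O(s)$ weighted points. Both reductions preserve accuracy up to polynomial factors. They are complemented by the remaining cases: order two is a maximum flow problem, and on the line any fixed number of classes can be handled in nearly linear time.
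\end{abstract}

\maketitle

\section{Introduction}

\emph{Adversarial training} seeks a classifier that stays accurate when each input may be moved by a distance $\eps$. Before paying for such training, one would like to know what risk can be achieved at all. The optimal risk over all randomized classifiers answers this question for every architecture at once, so it is important to know how fast it can be computed.

For two classes this is an optimal transport problem \cite{BCM19,PJ21}. For $K$ classes it is a \emph{multimarginal optimal transport} (MOT) problem \cite{GJK23}, or equivalently a fractional covering problem on a conflict hypergraph \cite{DDB23}. There is one variable for each \emph{interaction}, that is, each set of differently labeled points that the adversary can move to a common location. Garc\'ia Trillos, Jacobs, Kim and Werenski \cite{GJKW24} keep only the interactions of order at most $L$, which gives a lower bound on the risk. They solve the truncated problem either by Sinkhorn iterations, whose cost grows like $\delta^{-2}$ for accuracy $\delta$, or by a general \emph{linear programming} (LP) solver. Later work has brought column generation \cite{Pen25}, other loss functions \cite{GG25}, and faster approximate MOT solvers \cite{ASA26}.

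This linear program does not look generic. Its matrix records how congruent balls intersect, and truncation only removes variables. One may therefore hope for a fast tailored solver, at least in low dimension, and \cite{DDB23} calls for custom algorithms. The concluding section of \cite{GJKW24} points to progress on general linear programming as a source of improvements, and asks for parallel algorithms.

In this paper we prove a converse: a fast high-accuracy algorithm for these lower bounds \emph{is} an equally fast algorithm for general sparse linear programs. This holds for three classes in the plane. It also holds on the line, and there the difficulty is created entirely by the truncation.

Universality theorems for special linear programs go back to Itai's work on two-commodity flow \cite{Ita78}, which was given nearly linear overhead in \cite{DKZ22}. For packing programs see \cite{TX98,KWZ20}. With three or more marginals, the standard LP for MOT is not a flow problem \cite{LHCJ22}, and every rational polytope is a face of a three-way transportation polytope \cite{DO06}. Nearest to our results are those of Pr\r{u}\v{s}a and Werner. They reduce linear programming in nearly linear time to the relaxation of three-dimensional matching \cite{PW19}, which is the order-three problem on an \emph{arbitrary} hypergraph. For labeling problems they also give a reduction to planar instances, with quadratic overhead \cite{PW15}.

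None of these results applies to balls in a fixed dimension. Moreover, a quadratic loss is built into the usual way of moving to the plane, which spends one gadget on each crossing of a drawing, because sparse expanders have quadratic crossing number. Our planar reduction has no crossing gadgets and loses only a logarithm. Our reduction on the line uses a different mechanism, which exists only in the truncated problem.

\subsection{Our contributions}
\begin{itemize}
\item We encode every bounded linear program of size $s$ by $O(s\log s)$ samples from three classes, lying in a region of diameter $O(\eps)$ of any normed plane (Theorem~\ref{thm:plane}).
\item We encode it by $O(s)$ weighted points on the line, truncated at level $L=K-1$ (Theorem~\ref{thm:line}). Without truncation, $N$ points on the line take $O(N\log N)$ operations.
\item We show that every truncation on the line is solvable in nearly linear time when $K$ is fixed (Proposition~\ref{prop:easy}). Hence, for each fixed dimension, number of classes and truncation level, the problem is a maximum flow, or takes nearly linear time, or is as hard as linear programming.
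\item We deduce that the exact problems are $\mathsf P$-complete, and that an optimal classifier for three classes in the plane may require $\Omega(N/\log N)$ bits of precision.
\end{itemize}

\subsection{Outline}
Section~\ref{sec:prelim} recalls the truncated problem and defines encodings. Section~\ref{sec:main} gives the constructions and states the theorems. Section~\ref{sec:cons} draws consequences, and Section~\ref{sec:concl} lists open questions. The longer proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic concepts and notation}
The feature space is $(\R^p,\|\cdot\|)$ and there are $K$ classes. A \emph{data set} is a set $Z$ of $N$ labeled points with positive weights $\mu_z$ that sum to one. For $z\in Z$, we write $\cl(z)$ for its class and $B_z$ for the closed ball of radius $\eps$ around it. For $g\in\R^Z$ and $A\subseteq Z$, let $g(A):=\sum_{z\in A}g(z)$. The notation $\widetilde O$ hides polylogarithmic factors.

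\subsection{Adversarial training and its truncations}
A classifier is a Borel map $f$ from $\R^p$ to the probability simplex on the classes. Put $g^f(z):=\inf_{B_z}f_{\cl(z)}$. The adversarial risk of $f$ is $\risk(g^f)$, where
\[
\risk(g):=1-\sum_{z\in Z}\mu_z\,g(z).
\]

A nonempty set $A\subseteq Z$ is a \emph{valid interaction} if its points have distinct classes and $\bigcap_{z\in A}B_z\neq\emptyset$. Let $\I_L$ be the family of valid interactions with at most $L$ points. The level-$L$ lower bound of \cite{GJKW24} is
\begin{equation}\label{eq:primal}
R_L:=1-\min\Big\{\sum_{A\in\I_L}w_A\ :\ w\ge0,\quad \sum_{A\ni z}w_A=\mu_z\ \text{ for all }z\in Z\Big\}.
\end{equation}
Since $\I_L$ is closed under taking nonempty subsets, the equalities may be relaxed to ``$\ge$''. LP duality then gives
\begin{equation}\label{eq:dual}
R_L=\min\big\{\risk(g)\ :\ g\ge0,\quad g(A)\le1\ \text{ for all }A\in\I_L\big\}.
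\end{equation}
We call the feasible points of \eqref{eq:dual} \emph{potentials}. The \emph{slack} of $A$ is $1-g(A)$.

When $L=K$, every $g^f$ is a potential. Conversely, for a potential $g$ the functions $\max_{\cl(z)=i}g(z)\mathbf 1_{B_z}$ sum to at most one, so they can be increased to a classifier $f$ with $g^f\ge g$. Thus $R_K$ is the optimal adversarial risk, and the optimal potentials are exactly the vectors $g^f$ of optimal classifiers.

\subsection{Encoding a linear program}
By a \emph{program} we mean a system
\begin{equation}\label{eq:P}
P=\{x\in[0,1]^n:Mx=b\},
\end{equation}
with integer data and at least one row. Its \emph{size} $s$ is the number of rows and columns plus the total bit length of the nonzero entries of $M$ and $b$. Let $U$ be the largest of $1$ and the absolute values of these entries. A bounded rational linear program is brought to this form by scaling and adding slack variables, and its objective is handled by bisection. We say that $x$ \emph{violates} a system by at most $\tau$ if every constraint holds up to an additive error $\tau$.

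\begin{definition}\label{def:enc}
A data set \emph{encodes $P$ at level $L$} if it comes with a rational number $\rho$, a positive integer $\lambda$, and points $z_i,z_i'\in Z$ for $i\le n$, such that the map
\[
x(g):=\big(\lambda\,(g(z_i)-g(z_i'))\big)_{i\le n}
\]
has the following properties.
\begin{enumerate}[(i)]
\item Every potential has risk at least $\rho$.
\item The potentials of risk $\rho$ are mapped bijectively onto $P$.
\item If a potential $g$ has risk at most $\rho+\delta$, then $x(g)$ violates \eqref{eq:P} by at most $(sU)^{C}\delta$. Here $C$ is an absolute constant.
\end{enumerate}
\end{definition}

In particular, $R_L=\rho$ if and only if $P\ne\emptyset$. In that case the set of optimal potentials is an affine copy of $P$.

\section{Reductions}\label{sec:main}

\subsection{Ternary systems and tight interactions}
Both reductions start from a standard normal form; compare \cite{Ita78,DO06,PW15}. A \emph{ternary system} $\Sigma$ has variables $y_1,\dots,y_q\ge0$, the normalization $y_1=1$, and equations $y_\alpha+y_\beta=y_\gamma$. The three indices of an equation need not be distinct. Every variable occurs in some equation.

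\begin{lemma}\label{lem:ternary}
From $P$ one can compute, in time $\widetilde O(s)$, a ternary system $\Sigma$ with $O(s)$ equations, a positive integer $\Lambda$, and indices $\iota(1),\dots,\iota(n)$ with the following properties. The map $x_i=\Lambda y_{\iota(i)}$ is a bijection from the solutions of $\Sigma$ onto $P$. Every solution satisfies
\begin{equation}\label{eq:six}
\sum_{\text{equations}}(y_\alpha+y_\beta+y_\gamma)\le6 .
\end{equation}
If $y$ violates $\Sigma$ by at most $\tau$, then $x$ violates \eqref{eq:P} by at most $(sU)^{O(1)}\tau$.
\end{lemma}

The weights will serve only to select a face of the polytope of potentials. Given $\F\subseteq\I_L$ covering $Z$, set
\begin{equation}\label{eq:weights}
W:=\sum_{A\in\F}|A|,\qquad \mu_z:=\frac{|\{A\in\F:z\in A\}|}{W},\qquad \rho:=1-\frac{|\F|}{W}.
\end{equation}
Then $\mu$ is the empirical measure of $W$ samples, counted with repetition. We call a potential \emph{$\tau$-tight} if every member of $\F$ has slack at most $\tau$, and \emph{tight} if it is $0$-tight.

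\begin{lemma}\label{lem:face}
Let $W=s^{O(1)}$. Let $y(g)\in\R^q$ be a fixed positive integer times a vector of differences of two entries of $g$. Suppose that
\begin{enumerate}[(a)]
\item for every $\tau\ge0$ and every $\tau$-tight potential $g$, the vector $y(g)$ violates $\Sigma$ by at most $s^{O(1)}\tau$;
\item every solution of $\Sigma$ equals $y(g)$ for exactly one tight potential $g$.
\end{enumerate}
Then the data set with weights \eqref{eq:weights} encodes $P$.
\end{lemma}

\begin{proof}
We have $\risk(g)=\rho+W^{-1}\sum_{A\in\F}(1-g(A))$. So every potential has risk at least $\rho$, with equality exactly when it is tight. A potential of risk at most $\rho+\delta$ is $W\delta$-tight. Now apply Lemma~\ref{lem:ternary}.
\end{proof}

\subsection{Three classes in the plane}\label{sec:plane}
We first write $\Sigma$ as two flow networks that share some arcs, in the spirit of \cite{Ita78}. We then lay out the networks as nested intervals, and finally we realize the intervals as chords of balls.

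\subsubsection{Two networks}
Place nodes $0,1,2,\dots$ on a line, with \emph{column} $k$ between nodes $k-1$ and $k$. An arc between nodes $i<j$, in either direction, \emph{spans} the interval of columns $\{i+1,\dots,j\}$.

Assign column $1$ to the variable $y_1$. Assign columns $3,5,7,\dots$ to the occurrences of variables in the equations, three columns per equation. These, including column $1$, are the \emph{data columns}. The \emph{data arc} of a data column $k$ joins nodes $k-1$ and $k$. Data arcs are pairwise node-disjoint. To \emph{connect} one data arc to another means to add an arc from the head of the first to the tail of the second.
\begin{itemize}
\item In the network $G_1$, all data arcs point left. For each variable, connect its data arcs in a directed cycle.
\item In the network $G_2$, the data arc of column $1$ is omitted and the others point right. For each equation $y_\alpha+y_\beta=y_\gamma$, connect its third data arc to each of the first two, and each of these to the third.
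\end{itemize}
Values on the data arcs extend to a circulation in $G_1$ exactly when all copies of each variable agree. They extend to a circulation in $G_2$ exactly when they satisfy the equations. Both extensions are unique.

A \emph{stack} is a family of intervals that is a union of strictly nested chains, where intervals from different chains are disjoint. The next lemma is a form of the book embedding theorem of Enomoto and Miyauchi \cite{EM99}.

\begin{lemma}\label{lem:stacks}
Let $r\ge2$ arcs on the nodes $0,\dots,n_0$ be given. Each arc can be replaced by a directed path, with its own new interior nodes, so that the following hold.
\begin{enumerate}[(i)]
\item The new nodes lie in $\{n_0+1,\dots,n_0+O(r\log r)\}$.
\item Each path crosses each column at most twice.
\item The arcs of the paths split into twelve sets. In each set the spans are distinct and form a stack. The arcs of the $t$-th set point right if $t$ is even and left if $t$ is odd.
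\end{enumerate}
\end{lemma}

Apply the lemma to the connecting arcs of $G_1$ to obtain stacks $\cS_1,\dots,\cS_{12}$. Apply it to those of $G_2$ to obtain $\cS_{13},\dots,\cS_{24}$. All nodes lie in $\{0,\dots,m\}$ for some $m=O(s\log s)$. We also use a reference column $0$, which belongs to no interval.

\subsubsection{The data set}
Let $\eps=1$. Choose unit vectors $\mathbf e_1,\mathbf e_2$ and a linear functional $\phi$ such that $\phi(\mathbf e_1)=0$, $\phi(\mathbf e_2)=1$, and $\phi<1$ on the rest of the unit ball. For any norm, a point of the unit ball of largest Euclidean length can serve as $\mathbf e_2$. We write $(\xi,\zeta)$ for $\xi\mathbf e_1+\zeta\mathbf e_2$ and call $\zeta$ the \emph{height}.

The points are arranged in rows $t=0,\dots,123$. Each row $t\ge1$ has a stack $\cS_t$. Some rows are \emph{pinned}. A pinned row has a \emph{reach} $\kappa_t$ and a set of columns $E_t$ with $0\in E_t\subseteq\{0,\dots,\kappa_t\}$.
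\begin{center}
\begin{tabular}{c|c|c|c}
row $t$ & $\cS_t$ & $\kappa_t$ & $E_t$\\ \hline
$0$ & & $m$ & all columns\\
$1$ & from $G_1$ & $m$ & $\{0\}$\\
$2,\dots,11$ & from $G_1$ & \multicolumn{2}{c}{not pinned}\\
$12$ & from $G_1$ & $m$ & all but the data columns\\
$13,\dots,23$ & from $G_2$ & \multicolumn{2}{c}{not pinned}\\
$24$ & from $G_2$ & $m$ & all but column $1$\\
$25,27,\dots,123$ & one interval, $\{1,2,3\}$ & $2$ & $\{0,1\}$\\
$26,28,\dots,122$ & one interval, $\{1,2\}$ & $2$ & $\{0,2\}$
\end{tabular}
\end{center}
The data set has four kinds of points.
\begin{itemize}
\item For every row $t$ and every $0\le k\le m$, the point $a_{t,k}=(k/m,2t)$. It has class $1$ for even $t$ and class $2$ for odd $t$.
\item For every $I=\{i+1,\dots,j\}\in\cS_t$, a point $c_{t,I}$ of class $3$ with height in $(2t-2,2t-1]$. Its ball cuts the line of height $2t-1$ in the segment $(i+\frac12)/m\le\xi\le(j+\frac12)/m$.
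\item For every pinned row $t$, the point $d_t=(\kappa_t/m-2,\,2t)$ of class $3$.
\item One point $a_*=(-1,0)$ of class $1$.
\end{itemize}
The points $c_{t,I}$ exist because the length of the horizontal chord of the unit ball goes continuously from $2$ to $0$ as its height goes from $0$ to $1$.

The family $\F$ consists of the following sets.
\begin{enumerate}[(F1)]
\item For all $t\ge1$ and all $k$, the triple $\{a_{t-1,k},a_{t,k},c_{t,I}\}$, where $I$ is the smallest interval of $\cS_t$ containing $k$. If there is no such interval, take the pair $\{a_{t-1,k},a_{t,k}\}$.
\item The pairs $\{d_t,a_{t,k}\}$ for pinned $t$ and $k\in E_t$.
\item The pairs $\{a_*,d_0\}$ and $\{a_*,d_1\}$.
\item The pair $\{a_{122,3},\,c_{123,\{1,2,3\}}\}$.
\end{enumerate}

Each column is a chain of tangent balls. As one moves up the chain, the potential accumulates the net flow across that column. Rows $12$ and $24$ therefore enforce flow conservation in $G_1$ and $G_2$. The remaining rows enforce $y_1=1$.

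\begin{theorem}\label{thm:plane}
Let $p\ge2$ and let $\|\cdot\|$ be any norm on $\R^p$. Every program of size $s$ is encoded, at level $L=K=3$, by the empirical measure of $O(s\log s)$ samples. The samples lie in a planar set of diameter $O(\eps)$. For the $\ell^2$ and $\ell^\infty$ norms, their coordinates are rationals with $O(\log s)$ bits, and the encoding is computed in time $\widetilde O(s)$.
\end{theorem}

\begin{remark}
The ball of $c_{t,I}$ covers the contact points of all the columns in $I$. However, it is required to be tight only where $I$ is the innermost interval. Elsewhere its constraint is implied by that of a smaller interval. So one ball carries a value across arbitrarily many columns, and this is why crossings cost nothing.
\end{remark}

\subsection{One truncation on the line}\label{sec:line}
At level $L=K-1$, consider a set $T$ of $K$ points of distinct classes whose balls meet. It imposes the constraint
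\[
g(T)-\min_{z\in T}g(z)\le1 .
\]
If two of its $L$-element subsets are tight, then the two omitted points have equal potential. Truncation can therefore \emph{copy} a value from one class to another, provided that this value is the smallest one present. To make each value the smallest in its turn, we store the variables as the gaps of a decreasing sequence.

Let $\ell=q+1$. We introduce unknowns $v_0,\dots,v_\ell$ and $v_0',\dots,v_\ell'$. They are intended to satisfy
\begin{equation}\label{eq:levels}
v'=v,\qquad v_0=\frac1L,\qquad v_\ell=0,\qquad v_{j-1}-v_j=\frac{y_j}{6L}\quad(1\le j\le q).
\end{equation}
Number the following equations $1,\dots,H$:
\begin{equation}\label{eq:readers}
\begin{aligned}
v_j&=v_j' &&(0\le j\le\ell),\\
v_{\alpha-1}+v_{\beta-1}+v_\gamma&=v'_\alpha+v'_\beta+v'_{\gamma-1} &&(y_\alpha+y_\beta=y_\gamma\text{ in }\Sigma),\\
5v_0+v_\ell&=6v_1'.
\end{aligned}
\end{equation}
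Counted with multiplicity, the two sides of each equation have the same number of terms. Pair the terms off, and call each pair a \emph{reader}. A reader $r$ has an equation number $e(r)$, a left term $v_{j(r)}$ and a right term $v'_{j'(r)}$. There is one class for each reader and there are two further classes, so $K=O(s)$. Let $L=K-1$.

Let $\eps=3/2$, so that balls are closed intervals of length $3$. With $h=1/(10H)$, define the \emph{windows}
\[
\omega_j=-2+jh,\qquad \nu_e=eh,\qquad \omega_j'=2-jh\qquad(0\le j\le\ell,\ \ 0\le e\le H).
\]
We specify each point by one endpoint of its ball.
\begin{center}
\begin{tabular}{l|l|l}
class & left half & right half\\ \hline
reader $r$ & $i_r$ ends at $\nu_{e(r)-1}$ & $i_r'$ starts at $\nu_{e(r)}$\\
 & $o_r$ ends at $\omega_{j(r)-1}$ & $o_r'$ starts at $\omega'_{j'(r)-1}$\\
switch class & $o_*$ ends at $\omega_{\ell-1}$ & $o_*'$ starts at $\omega'_{\ell-1}$\\
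filler class $(0\le j\le\ell)$ & $w_j$ starts at $\omega_j$ & $w_j'$ ends at $\omega_j'$
\end{tabular}
\end{center}
The point $o_r$ is omitted if $j(r)=0$, and $o_r'$ is omitted if $j'(r)=0$.

Let $T_j$ consist of $w_j$, the points $o_r$ with $j(r)>j$, the points $i_r$ with $j(r)\le j$, and, if $j<\ell$, the point $o_*$. Define $T_j'$ in the same way from the primed objects. Let
\[
M_e=\{w_\ell\}\cup\{i_r:e(r)>e\}\cup\{i'_r:e(r)\le e\}.
\]
The sets $T_j$, $M_e$ and $T'_j$ are valid interactions, witnessed by $\omega_j$, $\nu_e$ and $\omega_j'$ respectively. For $j<\ell$, the sets $T_j$ and $T'_j$ have $K$ points. The other sets have $L$ points, and $M_0=T_\ell$.

The family $\F$ consists of
\[
T_0\setminus\{z\}\ \ (z\in T_0),\qquad T_{j(r)}\setminus\{i_r\}\ \ (r\text{ a reader}),\qquad T_\ell,
\]
their primed counterparts, and $M_1,\dots,M_H$.

\begin{theorem}\label{thm:line}
Every program of size $s$ is encoded, at level $L=K-1$, by a data set of $O(s)$ points on the real line. Coordinates and weights are rationals with $O(\log s)$ bits, and the encoding is computed in time $\widetilde O(s)$.
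\end{theorem}

\subsection{The remaining cases}
For $L=2$, problem \eqref{eq:dual} is the fractional stable set problem of a graph. It has a half-integral optimum, found by one maximum flow computation \cite{NT75}. This explains the three classes in Theorem~\ref{thm:plane}. The next result explains its two dimensions. It also shows that Theorem~\ref{thm:line} depends both on the truncation and on a growing number of classes.

\begin{proposition}\label{prop:easy}
Let $p=1$.
\begin{enumerate}[(i)]
\item For $L=K$, there is an optimal potential with values in $\{0,1\}$, and it can be found with $O(N\log N)$ arithmetic operations.
\item For every $L$, a potential of risk at most $R_L+\delta$ can be found with $NK^3\polylog(NK/\delta)$ expected arithmetic operations.
\end{enumerate}
\end{proposition}

The integrality in (i) also follows from the perfection of interval $k$-graphs \cite{BFL02}, and we do not claim it as new. For (ii) we give a formulation of treewidth $O(K)$, however many balls overlap, and apply the solver of \cite{DLY21}.

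\section{Consequences}\label{sec:cons}

Consider the following two problems, on inputs whose numbers have $O(\log N)$ bits:
\begin{enumerate}[(A)]
\item computing the optimal adversarial risk of three classes in the plane, for the $\ell^2$ norm or for the $\ell^\infty$ norm;
\item computing $R_{K-1}$ on the line.
\end{enumerate}

\begin{corollary}\label{cor:time}
Let $a\ge1$. Suppose that \textup{(A)} or \textup{(B)} can be solved to additive accuracy $\delta$ in time $N^a\polylog(N/\delta)$. Then for every program $P$ and every $\delta_0\in(0,1)$, time $s^a\polylog(sU/\delta_0)$ suffices to report correctly either that $P=\emptyset$, or that some $x$ violates \eqref{eq:P} by at most $\delta_0$. If the assumed algorithm returns a $\delta$-optimal potential, then such an $x$ is also found.
\end{corollary}

\begin{proof}
Run the algorithm on the encoding with $\delta=\delta_0/(2(sU)^C)$. If the estimate exceeds $\rho+\delta$, then $R_L>\rho$ and $P=\emptyset$. Otherwise $R_L\le\rho+2\delta$, and Definition~\ref{def:enc}(iii) applies. If a potential $g$ is returned, use $\risk(g)$ as the estimate and output $x(g)$.
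\end{proof}

The next corollary concerns parallel algorithms.

\begin{corollary}\label{cor:P}
In both \textup{(A)} and \textup{(B)}, deciding whether the value is at most a given rational is $\mathsf P$-complete under $\mathsf{NC}$ reductions. So neither value can be computed exactly in polylogarithmic time with polynomially many processors, unless $\mathsf P=\mathsf{NC}$.
\end{corollary}

\begin{proof}
Problem (A) is an LP of polynomial size. In (B), a violated constraint of \eqref{eq:dual} is found by taking the $L$ largest class maxima at each endpoint of a ball, so the ellipsoid method applies.

Feasibility of \eqref{eq:P} is $\mathsf P$-hard, by the usual proof of the theorem of \cite{DLR79}. Indeed, a \textsc{nand} gate with Boolean inputs $x_i,x_j$ and output $x_k\in[0,1]$ is enforced by
\[
x_i+x_j-1\le1-x_k\le\min(x_i,x_j),
\]
and the three slacks lie in $[0,1]$. Our constructions use only sorting, counting and integer arithmetic, so they can be carried out in $\mathsf{NC}$.
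\end{proof}

The last corollary needs no complexity assumption.

\begin{corollary}\label{cor:univ}
In any normed plane, every nonempty rational polytope is affinely isomorphic to $\{g^f:f\text{ optimal}\}$ for some three-class data set. There are three-class samples of arbitrarily large size $N$ for which no average of fewer than $2^{\Omega(N/\log N)}$ deterministic classifiers, with equal weights, is optimal.
\end{corollary}

\begin{proof}
The first claim is Theorem~\ref{thm:plane}. For the second, encode the equation $2^kx=1$, which has size $O(k)$. Two entries of the unique optimal potential differ by $2^{-k}/\lambda$. If $f$ is the average of $r$ deterministic classifiers, then the entries of $g^f$ are multiples of $1/r$. So optimality forces $r\ge2^k$.
\end{proof}

\begin{remark}
The tangencies in our examples are a convenience. By compactness, the valid interactions do not change when $\eps$ is increased slightly, and after that they are stable under small perturbations of the points. The examples can also be given arbitrarily small risk. Scaling the weights by $\eta$ and adding an isolated point of weight $1-\eta$ multiplies every $R_L$ by $\eta$.
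\end{remark}

\section{Conclusion and future works}\label{sec:concl}

For fixed $p$, $K$ and $L\le K$, the truncated problem is a maximum flow if $L\le2$, takes nearly linear time if $p=1$, and otherwise is as hard as sparse linear programming. When $K$ grows, truncation can turn the easiest of these problems into the hardest.

Our running time bounds are reductions, and they concern high accuracy. They leave room for faster algorithms whose cost is polynomial in $1/\delta$, such as the Sinkhorn method of \cite{GJKW24}.

Three questions remain. We do not know whether the logarithm in Theorem~\ref{thm:plane} is needed. Our planar instances have $O(N^2)$ valid interactions, and planar instances with only $O(N)$ of them may be easier. Finally, on the line, we do not know whether the dependence on $K$ in Proposition~\ref{prop:easy}(ii) can be replaced by a dependence on $L$.

\appendix
\section{Appendix}

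\subsection{Proof of Lemma~\ref{lem:ternary}}
\begin{proof}
Let $Y_0=y_1$, and impose $Y_j+Y_j=Y_{j-1}$ for $1\le j\le J$, where $J$ is chosen below. Put $\Lambda=2^J$, so that $Y_J=1/\Lambda$. For each $i\le n$, impose $X_i+\overline X_i=Y_J$, and let $x_i=\Lambda X_i$. This expresses $0\le x_i\le1$. Create a zero variable by the equation $O+O=O$.

Rearrange each row of $MX=bY_J$ so that both sides are combinations of $X_1,\dots,X_n,Y_J$ with nonnegative integer coefficients. For a term whose coefficient has $k$ bits, create the multiples $2,4,\dots,2^{k-1}$ of its variable by repeated doubling. Starting from $O$, add up the required multiples one at a time. This gives variables $S$ and $S'$ for the two sides. Impose $O+S=S'$.

There are $E=O(s)$ equations outside the halving chain, and $E$ does not depend on $J$. Every variable is determined by $x$, and is nonnegative when $x\in[0,1]^n$. This gives the bijection.

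In a solution, each variable in these $E$ equations is at most $(n+1)U/\Lambda$. Let $\Lambda$ be the least power of two with $\Lambda\ge E(n+1)U$, so that $J=O(s)$. The right sides of the $E$ equations then sum to at most $1$, and those of the halving chain sum to at most $2$. This proves \eqref{eq:six}.

Finally, suppose that $y$ violates $\Sigma$ by at most $\tau$. By induction, $|Y_j-2^{-j}|\le\tau$. A variable obtained by $k$ doublings differs from $2^k$ times its source by at most $2^k\tau$. Hence each $S$ and $S'$ differs from the linear form it represents by $O(sU\tau)$. So $x$ violates \eqref{eq:P} by $O(\Lambda sU\tau)$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stacks}}
\begin{proof}
Number the arcs $0,\dots,r-1$ and let $D=\lceil\log_2r\rceil$. Each arc has two \emph{ends}. Let $\sigma_0$ list the $2r$ ends in nondecreasing order of their nodes. Obtain $\sigma_i$ from $\sigma_{i-1}$ by sorting stably on the $i$-th least significant bit of the arc number. Then $\sigma_D$ is sorted by arc number, so the two ends of each arc are adjacent in it.

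To the right of $n_0$, place consecutive blocks $V_0,\dots,V_D$ of $2r$ nodes each. Label the nodes of $V_i$ by the ends, in the order $\sigma_i$ for odd $i$ and in the reverse of $\sigma_i$ for even $i$. For each end, join its original node to its node in $V_0$, that node to its node in $V_1$, and so on up to $V_D$. In $V_D$, join the two ends of each arc. Orient the resulting path like the arc. It first moves right and then moves left, which proves (i) and (ii).

The segments from the original nodes to $V_0$ have strictly nested spans. The segments inside $V_D$ have disjoint spans. This gives two stacks.

Now consider the segments between $V_{i-1}$ and $V_i$. Ends with the same $i$-th bit have the same relative order in $\sigma_{i-1}$ and $\sigma_i$, and the two blocks are labeled in opposite directions. So the spans form two strictly nested chains, one for each value of the bit. Spans belonging to different $i$ of the same parity are disjoint. This gives four more stacks. Splitting each of the six stacks according to direction proves (iii).
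\end{proof}

\subsection{Analysis of the planar construction}
\begin{proof}[Proof of Theorem~\ref{thm:plane}]
We verify the hypotheses of Lemma~\ref{lem:face}.

\smallskip
\emph{Step 1: the valid interactions.}
Two unit balls whose centers differ in height by more than $2$ are disjoint. Suppose that the balls around $(\xi,\zeta)$ and $(\xi',\zeta+2)$ share a point. There $\phi=\zeta+1$, so by the choice of $\phi$ this point equals both $(\xi,\zeta+1)$ and $(\xi',\zeta+1)$. Thus the balls meet only if $\xi=\xi'$, and then in a single point. Two balls whose centers have equal height meet if and only if $|\xi-\xi'|\le2$.

It follows that the only valid pairs between classes $1$ and $2$ are the pairs $\{a_{t-1,k},a_{t,k}\}$. Their balls meet only at the \emph{contact point} $(k/m,2t-1)$. The ball of $c_{t,I}$ contains this point exactly when $k\in I$, and it reaches no other odd integer height. The ball of $d_t$ contains no contact point, because $d_t$ has even height and negative first coordinate. So every valid interaction with at least two points is of one of the following types:
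\begin{enumerate}[(V1)]
\item $\{a_{t-1,k},a_{t,k}\}$, or $\{a_{t-1,k},a_{t,k},c_{t,I}\}$ with $k\in I$;
\item $\{d_t,a_{t,k}\}$ with $k\le\kappa_t$, or $\{a_*,d_0\}$, or $\{a_*,d_1\}$;
\item a pair consisting of $c_{t,I}$ and a point of class $1$ or $2$ at height $2t-2$ or $2t$.
\end{enumerate}
All sets of types (V1) and (V2) are valid, and (F4) is a subset of one of them. Hence $\F\subseteq\I_3$. Every interval of a stack is the smallest one at some column, so $\F$ covers all the points.

\smallskip
\emph{Step 2: from potentials to solutions.}
Let $g$ be $\tau$-tight. We write $\approx$ for equality up to $O(\tau)$. The implied constants are absolute, since the number of rows is fixed.

Put $v_t(k)=g(a_{t,k})-\frac12$. For $I\in\cS_t$, put $\theta_{t,I}=g(c_{t,I})-g(c_{t,I^+})$, where $I^+$ is the next larger interval in the chain of $I$. The second term is omitted when $I$ is maximal. Define
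\[
h_t(k):=\sum_{I\in\cS_t,\ I\ni k}\theta_{t,I}.
\]
This sum telescopes to the potential of the class-$3$ point in (F1), and it is zero if there is no such point. So (F1) gives
\begin{equation}\label{eq:rec}
v_t(k)\approx-v_{t-1}(k)-h_t(k).
\end{equation}

The points $a_{0,0},a_{1,0},d_1,a_*,d_0$ form a cycle of five pairs from $\F$. Since the cycle is odd, each of them has potential $\approx\frac12$. As $h_t(0)=0$, we get $v_t(0)\approx0$ for all $t$. As $0\in E_t$, we get $g(d_t)\approx\frac12$ in every pinned row. Now (F2) and (V2) yield
\begin{equation}\label{eq:pin}
v_t(k)\approx0\quad(k\in E_t),\qquad v_t(k)\le O(\tau)\quad(k\le\kappa_t).
\end{equation}

For $t\le24$, regard $\theta_{t,I}$ as a flow on the arc with span $I$. The net rightward flows across column $k$, along the connecting paths of $G_1$ and of $G_2$, are
\[
\Phi_1(k)=\sum_{t=1}^{12}(-1)^th_t(k),\qquad \Phi_2(k)=\sum_{t=13}^{24}(-1)^th_t(k).
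\]
Let $u=-v_{12}$. Since $v_0\approx0$, the recursion \eqref{eq:rec} gives
\begin{equation}\label{eq:flow}
u\approx\Phi_1,\qquad -v_{24}\approx u+\Phi_2 .
\end{equation}

Put flow $u(k)$ on the data arc of each data column $k$. Data arcs point left in $G_1$ and right in $G_2$, and no arc of $G_2$ spans column $1$. Hence \eqref{eq:pin} and \eqref{eq:flow} show that, in each network, the total net flow across every column is $\approx0$. The excess at a node is the difference of the net flows across its two neighboring columns, so it is $\approx0$ as well.

Sum these excesses along the connecting paths. In $G_1$, this shows that the values of $u$ on the data columns of one variable agree up to $O(m\tau)$. In $G_2$, it shows that the values on the three columns of an equation satisfy that equation up to $O(m\tau)$. Also, $u\ge-O(\tau)$ by \eqref{eq:pin}.

It remains to determine $\sigma:=u(1)$. On columns $1,2,3$ we have $v_{24}\approx(-\sigma,0,0)$. In each later row, \eqref{eq:rec} and the pin on column $1$ or $2$ force $g(c_{t,I})\approx\sigma$. By induction, on these three columns and for $0\le j\le49$,
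\begin{equation}\label{eq:acc}
v_{24+2j}\approx(-\sigma,\,0,\,j\sigma),\qquad v_{25+2j}\approx(0,\,-\sigma,\,-(j+1)\sigma).
\end{equation}
Then (F4) reads $\frac12+49\sigma+\sigma\approx1$, so $\sigma\approx1/100$.

Choose a data column $k_j$ for each variable $y_j$, and define
\[
y(g)_j=100\,\big(g(a_{12,0})-g(a_{12,k_j})\big).
\]
We have shown that $y(g)$ violates $\Sigma$ by $O(m\tau)$, which is hypothesis (a).

If $\tau=0$, then $y(g)$ determines $u$, and $u$ determines both circulations. This fixes every $g(c_{t,I})$, and \eqref{eq:rec} then fixes every $g(a_{t,k})$. The other points have potential $\frac12$. This is the uniqueness in hypothesis (b).

\smallskip
\emph{Step 3: from solutions to potentials.}
Let $y$ solve $\Sigma$. Set $u(k)=y_j/100$ on the data columns of $y_j$, and $u=0$ elsewhere. Let $\theta\ge0$ be the resulting flows on the connecting paths. Define
\[
g(c_{t,I})=\sum_{J\in\cS_t,\ J\supseteq I}\theta_{t,J}\quad(t\le24),\qquad g(c_{t,I})=\tfrac1{100}\quad(t\ge25).
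\]
Let $g(a_*)=g(d_t)=\frac12$. Set $v_0=0$, and define the other $v_t$ by \eqref{eq:rec} with equality. Then $v_{12}=-u$. The vector $v_{24}$ vanishes except for $v_{24}(1)=-1/100$, and \eqref{eq:acc} holds exactly with $\sigma=1/100$. So every member of $\F$ has slack zero, and $y(g)=y$.

We check that $g$ is a potential. By \eqref{eq:six} and $y_1=1$, the connecting paths of each network carry a total flow of at most $0.07$. Each path crosses each column at most twice. Hence
\[
|v_t(k)|\le0.28,\qquad 0\le g(c_{t,I})\le0.14\qquad(t\le24).
\]
For $t\ge24$, \eqref{eq:acc} gives $-0.5\le v_t(k)\le0.49$, and for $t\ge25$ we have $g(c_{t,I})=0.01$. These bounds give $0\le g\le1$ and all constraints of type (V3).

The constraints (V1) hold because $h_t\ge0$, and because $g(c_{t,I})\le h_t(k)$ for $k\in I$. The constraints (V2) require $v_t(k)\le0$ for $k\le\kappa_t$. This holds for $v_0=0$, for $v_1=-h_1$, for $v_{12}=-u$ and for $v_{24}$. In the later rows it follows from \eqref{eq:acc}, since $\kappa_t=2$ there. This proves (b).

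\smallskip
\emph{Step 4: size.}
The family $\F$ has $O(m)$ members, each of size at most three. So $W=O(s\log s)$. The diameter is bounded because there are $124$ rows of bounded width.

For $\ell^\infty$ on $\R^2$, take $\mathbf e_1=(1,-1)$ and $\mathbf e_2=(1,1)$, so that the norm of $(\xi,\zeta)$ is $|\xi|+|\zeta|$. Then $c_{t,I}$ lies at depth $1-|I|/(2m)$ below the midpoint of its segment.

For $\ell^2$, take the standard basis. The depth is then $(1-|I|^2/(4m^2))^{1/2}$, and we round it down to a multiple of $1/(16m^2)$. This increases the squared half-length of the chord by at most $1/(8m^2)$, so the ball contains the same contact points.

For these two norms and $p>2$, append zero coordinates. Coordinate projections have norm one, so the valid interactions do not change.
\end{proof}

\subsection{Analysis of the construction on the line}
\begin{proof}[Proof of Theorem~\ref{thm:line}]
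For $0\le j\le\ell$, let $r_j$ be the reader of the equation $v_j=v_j'$. All members of $\F$ lie in $\I_L$. They cover $Z$: the points $o_r$ and $o_*$ lie in $T_0$, the points $i_r$ lie in $T_\ell$, and $w_j$ lies in $T_j\setminus\{i_{r_j}\}$. The right half is symmetric.

We have $|\F|=O(s)$ and $W=O(s^2)$. Order the sets $T_j,M_e,T_j'$ by their windows. Each point belongs to a consecutive run of them, so the weights \eqref{eq:weights} are computed by prefix sums in time $\widetilde O(s)$. We now verify the hypotheses of Lemma~\ref{lem:face}.

\smallskip
\emph{Step 1: from potentials to solutions.}
Let $g$ be $\tau$-tight, and again write $\approx$ for equality up to $O(\tau)$. Put $v_j=g(i_{r_j})$ and $v_j'=g(i'_{r_j})$. We compare sets that differ in few points.
\begin{itemize}
\item The sets $T_0\setminus\{z\}$ show that the potentials on $T_0$ differ from one another by at most $\tau$. Any $L$ of them have a sum in $[1-\tau,1]$. So $g(z)\approx1/L$ for all $z\in T_0$, and in particular $v_0\approx1/L$.
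\item For $j(r)=j$, the sets $T_j\setminus\{i_r\}$ and $T_j\setminus\{i_{r_j}\}$ show that $g(i_r)\approx v_j$.
\item The sets $T_\ell$ and $T_\ell\setminus\{i_{r_\ell}\}$ show that $v_\ell\approx0$.
\item For $j\ge1$, the set $T_j\setminus\{i_{r_{j-1}}\}$ lies in $\I_L$, and $T_j\setminus\{i_{r_j}\}$ lies in $\F$. Hence $v_{j-1}\ge v_j-\tau$.
\end{itemize}
The same statements hold in the right half. Finally,
\[
0\approx g(M_{e-1})-g(M_e)=\sum_{r:\,e(r)=e}\big(g(i_r)-g(i'_r)\big),
\]
and the sum has at most six terms. So every equation in \eqref{eq:readers} holds up to $O(\tau)$.

Define $y(g)_j=6L(v_{j-1}-v_j)$ for $1\le j\le q$. Up to errors $O(L\tau)$, this vector is nonnegative and satisfies the equations of $\Sigma$. The last equation of \eqref{eq:readers} gives $6(v_0-v_1)\approx v_0\approx1/L$, so $y(g)_1=1+O(L\tau)$. This is hypothesis (a).

If $\tau=0$, then $y(g)$ determines $v$ and $v'$ through \eqref{eq:levels}. This fixes $g$ outside the filler class, and the tight sets then fix $g(w_j)$ and $g(w'_j)$. So a tight potential is determined by $y(g)$.

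\smallskip
\emph{Step 2: from solutions to potentials.}
Let $y$ solve $\Sigma$, and define $v=v'$ by \eqref{eq:levels}. By \eqref{eq:six} we have $\sum_jy_j\le6$, so $v_0\ge v_1\ge\dots\ge v_\ell=0$. The equations \eqref{eq:readers} hold. Set
\[
g(i_r)=v_{j(r)},\qquad g(o_r)=g(o_*)=v_0,\qquad g(w_j)=1+v_j-g(T_j\setminus\{w_j\}),
\]
and define $g$ symmetrically in the right half. Then $g(T_j)=1+v_j$ and $g(w_0)=v_0$.

In passing from $T_{j-1}$ to $T_j$, the reader $r_j$ drops from $v_0$ to $v_j$, and no class other than the filler rises. Therefore
\begin{equation}\label{eq:filler}
g(w_j)-g(w_{j-1})\ge(v_j-v_{j-1})+(v_0-v_j)\ge0 .
\end{equation}
It follows that $g\ge0$ and that $\min_{T_j}g=v_j$.

Next, $g(M_0)=g(T_\ell)=1$, and \eqref{eq:readers} gives $g(M_e)=1$ for every $e$. Comparing $M_H$ with $T_\ell'$ gives $g(w_\ell)=g(w'_\ell)$. So all members of $\F$ have slack zero, and $y(g)=y$.

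It remains to show that $g(A)\le1$ for all $A\in\I_L$. The windows lie within $0.1$ of $-2$, $0$ or $2$. A left endpoint of a ball is a window or lies in $(-\infty,-2)\cup[-1.1,-1]$. A right endpoint is a window or lies in $[1,1.1]\cup(2,\infty)$. So a negative point can be moved right to the nearest window without leaving any ball, and a positive point can likewise be moved left. Hence the balls of $A$ share a window.

At a window, the corresponding set $T_j$, $M_e$ or $T'_j$ contains, for each class present there, a point of largest potential. This follows from $g(o_r)\ge g(i_r)$, from \eqref{eq:filler}, from their mirror images, and from $g(w_\ell)=g(w'_\ell)$.

At $\omega_\ell$, $\nu_e$ and $\omega'_\ell$, that set has total potential $1$, so $g(A)\le1$. At $\omega_j$ with $j<\ell$, the set $A$ misses at least one class, since $|A|\le K-1$. Therefore
\[
g(A)\le g(T_j)-\min_{T_j}g=1 .
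\]
The windows $\omega_j'$ are symmetric. This proves hypothesis (b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:easy}}
We use the following theorem of Dong, Lee and Ye \cite{DLY21}. Consider $\min\{c^\top x:Ax=b,\ \underline x\le x\le\overline x\}$ with $n$ variables and $A$ of full row rank. Join two rows when they share a variable, and suppose that a tree decomposition of this graph of width $w$ is given. Suppose that the box has diameter at most $R$, and that some feasible point satisfies all the box constraints with margin $r$. Then, for $0<\eta\le1/2$, a feasible point with objective error at most $\eta\|c\|_2R$ can be found in expected time $\widetilde O(nw^2\log(R/(\eta r)))$.

\begin{proof}
Number the distinct endpoints of the balls from left to right; there are at most $2N$. The ball $B_z$ contains the endpoints numbered $l_z,\dots,r_z$. The balls of any valid interaction share an endpoint.

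Call an array $f=(f_i(k))\ge0$ \emph{admissible} if, for each endpoint $k$, the $L$ largest of $f_1(k),\dots,f_K(k)$ sum to at most $1$. For a point $z$ of class $i$, define
\begin{equation}\label{eq:gamma}
\Gamma_z(f):=f_i(l_z)-\sum_{k=l_z+1}^{r_z}\big(f_i(k-1)-f_i(k)\big)_+\ \le\ \min_{l_z\le k\le r_z}f_i(k).
\end{equation}
We claim that
\begin{equation}\label{eq:path}
1-R_L=\max\Big\{\sum_z\mu_z\Gamma_z(f):f\text{ admissible}\Big\}.
\end{equation}

If $f$ is admissible, the minima in \eqref{eq:gamma} form a potential, which proves ``$\ge$''. Conversely, given a potential $g$, let $f_i(k)$ be the largest $g(z)$ among the balls of class $i$ containing endpoint $k$, or zero if there is none. This array is admissible. All balls have the same length, so a ball that meets $B_z$ covers a prefix or a suffix of it. On $B_z$, the sequence $f_i$ is therefore the maximum of a nonincreasing and a nondecreasing sequence. So it first falls and then rises, and equality holds in \eqref{eq:gamma}. Thus $\Gamma_z(f)\ge g(z)$, which proves \eqref{eq:path}.

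\smallskip
(i) Let $L=K$, and let $f$ attain the maximum in \eqref{eq:path}. Add an idle state so that each $f(k)$ is a probability vector. Take a Markov chain with these marginals, in which consecutive states are maximally coupled. The probability that it is in state $i$ at step $k-1$ but not at step $k$ is $(f_i(k-1)-f_i(k))_+$. By the union bound, it stays in state $\cl(z)$ throughout $l_z,\dots,r_z$ with probability at least $\Gamma_z(f)$.

The set of points $z$ for which this happens contains no valid pair, so its indicator is a potential. Its expected weight is at least $1-R_K$. Hence some such indicator is optimal.

Now sort the points by their positions $\xi_z$. A subset contains no valid pair if and only if any two consecutive members have the same class or are more than $2\eps$ apart. The largest weight $D(z)$ of such a subset ending at $z$ therefore satisfies
\[
D(z)=\mu_z+\max\big(\{0\}\cup\{D(z'):z'\text{ precedes }z,\ \cl(z')=\cl(z)\text{ or }\xi_{z'}<\xi_z-2\eps\}\big).
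\]
This is evaluated in one pass, keeping prefix maxima and one running maximum for each class.

\smallskip
(ii) The objective in \eqref{eq:path} has the form
\[
\sum_{i,k}\Big(\alpha_{ik}f_i(k)-\beta_{ik}\big(f_i(k-1)-f_i(k)\big)_+\Big),
\]
where the coefficients $\alpha_{ik},\beta_{ik}\in[0,1]$ are obtained by prefix sums. Replace each positive part by a variable $d_i(k)\ge f_i(k-1)-f_i(k)$. Express admissibility, with new variables $t(k)$ and $e_i(k)$, by
\[
f_i(k)\le t(k)+e_i(k),\qquad L\,t(k)+\sum_ie_i(k)\le1.
\]
All these variables range over $[0,1]$. Give each inequality its own slack variable in $[0,3]$.

The resulting LP has $O(NK)$ variables and full row rank. Two rows share a variable only if their indices $k$ differ by at most one, which gives a path decomposition of width $O(K)$. Setting all the non-slack variables to $1/(4K)$ gives a feasible point with margin $1/(4K)$. The quoted theorem therefore produces an admissible $f$ within $\delta$ of the maximum, in the stated time. The minima in \eqref{eq:gamma} form the required potential.
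\end{proof}

\end{document}
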